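\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algth}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{A nonlinear ergodic theorem for pseudomonotone equilibrium problems with quasiconvex bifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an ergodic theorem for equilibrium problems whose bifunction is pseudomonotone and semistrictly quasiconvex in the second variable. Without paramonotonicity the iterates of the normal-subgradient method may diverge, and their means may converge to a wrong point. We show that their asymptotic center is nevertheless a solution, in any Hilbert space, and that it is the weak limit of weighted Chebyshev centers of the first $N$ iterates. For Lipschitz bifunctions and suitable stepsizes the error of these centers is $O(N^{-1/6})$, and $O(N^{-1/4})$ in the convex case, independently of the dimension. No choice of stepsizes and output rule improves either exponent.
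\end{abstract}

\section{Introduction}
Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, let $U\supset C$ be open and convex, and let $f:U\times U\to\R$ satisfy $f(x,x)=0$ for $x\in U$. We study the equilibrium problem
$$
\textnormal{Find } x^*\in C \textnormal{ such that } f(x^*,y)\geq 0\quad\forall y\in C. \eqno(EP)
$$
Variational inequalities, minimization and Nash equilibria can be written in this form \cite{BO}, and the existence theorem of Fan \cite{Fa} asks only for quasiconvexity of $f(x,\cdot)$. For such bifunctions Yen and Muu \cite{YM1} introduced the normal-subgradient method
\begin{equation}\label{iter}
x^{k+1}=P_C(x^k-\alpha_kg^k),
\end{equation}
in which $g^k$ is a unit normal at $x^k$ to the set $\{y:f(x^k,y)<0\}$. Extending \cite{SS}, they established convergence in $\R^n$ when $f$ is both pseudomonotone and paramonotone. The latter condition excludes rotation around the solution set, and already fails for bilinear games.

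For \emph{monotone} problems the remedy is classical. By the ergodic theorem of Bruck \cite{Br}, a counterpart of Baillon's theorem for nonexpansive maps \cite{Ba}, the weighted means of the projection method converge weakly to a solution. Their limit is the asymptotic center of the iterates, see \cite[Section 4.2]{PS}. Averaging has since been used for monotone bifunctions that are convex in the second variable \cite{AHT,MDL}, and recent methods of this type still need either paramonotonicity or monotonicity and averaging \cite{BB}. The proofs add up the values $f(y,x^k)$ and apply Jensen's inequality. Neither operation is available in the setting of \cite{YM1}, where the hypotheses control only the signs of $f$. In fact the means can converge to a point which is not a solution, even for a smooth pseudomonotone variational inequality in $\R^3$ (Example \ref{exmean}).

Other approaches change the iteration. Combined relaxation methods \cite{Ko} use an auxiliary procedure at each step. The extragradient method of \cite{YM2} needs no monotonicity beyond solvability of the dual problem, but it solves a nonconvex program at each step, and for semistrictly quasiconvex $f(x,\cdot)$ it yields a subsequence tending to a quasi-solution. The proximal methods of \cite{IL}, and the rates obtained for them in \cite{DP}, require strong quasiconvexity.

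In this paper we keep the iteration (\ref{iter}) and show that the ergodic theorem extends to pseudomonotone problems once the mean is replaced by the weighted Chebyshev center
$$
z^N=\operatorname*{argmin}_{z\in H}\ \max_{1\leq k\leq N}\big\{\|x^k-z\|^2+\beta_N(\alpha_0+\dots+\alpha_{k-1})\big\},
$$
where $\beta_N>0$ is small. For semistrictly quasiconvex $f(x,\cdot)$ we prove the following.
\begin{itemize}
\item If (EP) is solvable, then the asymptotic center of $\{x^k\}$ is a solution and $z^N$ converges weakly to it (Theorem \ref{main}). No paramonotonicity, Lipschitz condition or weak continuity is assumed.
\item If $C$ is bounded and $f$ is Lipschitz and merely quasimonotone near $C$, then with suitable parameters $z^N$ has error $O(N^{-1/6})$, and $O(N^{-1/4})$ when $f(x,\cdot)$ is convex (Theorem \ref{upper}).
\item Both exponents are optimal for (\ref{iter}), over all stepsize rules and all ways of forming an output from the points $x^k$ and normals $g^k$ (Theorem \ref{lower}).
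\end{itemize}
Thus quasiconvexity has a price here that it does not have in minimization, where the subgradient method retains the convex rate $O(N^{-1/2})$ \cite{Ki}. We know of no earlier ergodic theorem of this kind, even for pseudomonotone variational inequalities in $\R^n$. The use of asymptotic centers to locate fixed points of nonexpansive maps is due to Edelstein \cite{Ed}. His argument does not apply to the map in (\ref{iter}), which need not even be continuous.

\section{Semistrictly quasiconvex functions and asymptotic centers}
We write $B(x,r)$ for the closed ball with center $x$ and radius $r$. Topological notions refer to the norm unless they are called weak.

\begin{defn}
A function $\varphi:U\to\R$ is semistrictly quasiconvex if its sublevel sets are convex and
$$\varphi(b)<\varphi(a)\ \Rightarrow\ \varphi((1-\lambda)a+\lambda b)<\varphi(a)\quad\forall a,b\in U,\ \lambda\in(0,1).$$
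\end{defn}
Examples are convex functions and ratios of a convex function to a positive affine one. In particular, the fractional bifunctions tested in \cite{YM1} have this property in their second variable. We use the star-subdifferential, a variant of the one in \cite{GP}:
$$\partial^*\varphi(x):=\{g\in H:\ \langle g,y-x\rangle<0\ \textnormal{ for all } y\in U \textnormal{ with }\varphi(y)<\varphi(x)\}.$$
The following facts are standard.

\begin{lem}\label{basic}
Let $\varphi:U\to\R$ be upper semicontinuous and semistrictly quasiconvex.
\begin{itemize}
\item[(a)] If $\varphi(a)\leq0$ and $\varphi(b)<0$, then $\varphi((1-\lambda)a+\lambda b)<0$ for $\lambda\in(0,1)$.
\item[(b)] If $x$ does not minimize $\varphi$ on $U$, then $\partial^*\varphi(x)$ contains a unit vector, and each $g\in\partial^*\varphi(x)$ satisfies
$$\langle g,y-x\rangle>0\ \Rightarrow\ \varphi(y)>\varphi(x)\quad\forall y\in U.$$
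\end{itemize}
\end{lem}
\begin{proof}
For (a), use quasiconvexity if $\varphi(a)\leq\varphi(b)$ and semistrictness otherwise. In (b) we may suppose that $\varphi(x)=0$. The set $\{\varphi<0\}$ is nonempty, open and convex, so it can be separated from $x$. By (a), every $y$ with $\varphi(y)\leq0$ lies in its closure, whence $\langle g,y-x\rangle\leq0$.
\end{proof}

\begin{defn}[\cite{Ed}]
The asymptotic center of a bounded sequence $\{x^k\}$ is the unique minimizer on $H$ of the function $w\mapsto\limsup_k\|x^k-w\|^2$.
\end{defn}

\section{The center algorithm and its convergence}
We denote the solution set of (EP) by $S(EP)$, and the star-subdifferential of $f(x,\cdot)$ at $x$ by $\partial_2^*f(x,x)$. Put $L_f(x):=\{y\in U:f(x,y)<0\}$. The bifunction $f$ is \emph{pseudomonotone} on a set if $f(x,y)\geq0$ implies $f(y,x)\leq0$ for all $x,y$ in that set. It is \emph{quasimonotone} if this implication is required only when $f(x,y)>0$.

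\medskip
\noindent\textbf{Assumptions}
\begin{enumerate}
\item[(A1)] $f$ is upper semicontinuous on $U\times U$, and $f(x,\cdot)$ is semistrictly quasiconvex on $U$ for each $x\in U$;
\item[(A2)] either $\dim H<\infty$ and $f$ is pseudomonotone on $C$, or $f$ is pseudomonotone on $U$.
\end{enumerate}
Assumption (A1) is in force throughout this section.

\begin{algth}[The normal-subgradient method with centers]\label{alg}
Choose positive numbers $\alpha_k$ and $\beta_N$. Put $\tau_0=0$ and $\tau_k=\alpha_0+\dots+\alpha_{k-1}$.

\noindent\textbf{Start:} Choose $x^0\in C$.

\noindent\textbf{Step $k=0,1,\dots$:} If $L_f(x^k)=\emptyset$, \textbf{stop}: $x^k$ solves (EP). Otherwise choose $g^k\in\partial_2^*f(x^k,x^k)$ with $\|g^k\|=1$, and define $x^{k+1}$ by (\ref{iter}).

\noindent\textbf{Output after $N$ steps:} the minimizer $z^N$ on $H$ of
$$\Phi_N(w):=\max_{1\leq k\leq N}\big\{\|x^k-w\|^2+\beta_N\tau_k\big\}.$$
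\end{algth}

\begin{rem}
The function $\Phi_N-\|\cdot\|^2$ is a maximum of affine functions, so $z^N$ exists and is unique. By duality $z^N=\sum_k\mu_kx^k$, where $\mu$ maximizes the concave quadratic function
$$\sum_k\mu_k\|x^k\|^2-\Big\|\sum_k\mu_kx^k\Big\|^2+\beta_N\sum_k\mu_k\tau_k$$
on the unit simplex. So $z^N$ is an average whose weights maximize the variance, with a small preference for late iterates. Its computation requires storing the iterates, but no further information on $f$ or $C$.
\end{rem}

Since $P_C$ is nonexpansive, we have, as in \cite{YM1}, $\|x^{k+1}-x^k\|\leq\alpha_k$ and
\begin{equation}\label{fejer}
\|x^{k+1}-w\|^2\leq\|x^k-w\|^2-2\alpha_k\langle g^k,x^k-w\rangle+\alpha_k^2\quad\forall w\in C.
\end{equation}
For the next results we fix $N$, a convex set $K\subset C$ containing $x^0,\dots,x^N$, and a number $D\geq\operatorname{diam}K$ such that
\begin{equation}\label{long}
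\beta_N\tau_N\geq D^2.
\end{equation}
We set
\begin{equation}\label{sigma}
\begin{aligned}
m_N&:=\min\{k\geq1:\ \beta_N(\tau_N-\tau_k)\leq D^2\},\\
\sigma_N&:=\max\{\beta_N,\alpha_{m_N-1},\dots,\alpha_{N-1}\}.
\end{aligned}
\end{equation}
Let $I_N(w)$ be the set of indices attaining the maximum in $\Phi_N(w)$. The first lemma says that the step leading to such an index made almost no progress towards $w$.

\begin{lem}\label{active}
If $w\in K$ and $k\in I_N(w)$, then $k\geq m_N$,
$$\|x^k-x^{k-1}\|\leq\sigma_N\quad\textnormal{and}\quad\langle g^{k-1},x^{k-1}-w\rangle\leq\sigma_N.$$
\end{lem}
\begin{proof}
Let $c_j=\|x^j-w\|^2+\beta_N\tau_j$ for $0\leq j\leq N$. From $c_k\geq c_N$ we get $\beta_N(\tau_N-\tau_k)\leq D^2$. Thus $k\geq m_N$ and $\|x^k-x^{k-1}\|\leq\alpha_{k-1}\leq\sigma_N$. By (\ref{long}), $c_0\leq c_N$, so $c_{k-1}\leq c_k$ even when $k=1$. Together with (\ref{fejer}) this gives
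$$2\alpha_{k-1}\langle g^{k-1},x^{k-1}-w\rangle\leq\beta_N\alpha_{k-1}+\alpha_{k-1}^2\leq2\alpha_{k-1}\sigma_N,$$
which is the last assertion.
\end{proof}

\begin{lem}\label{tilt}
For every $y\in K$ and $\theta\in[0,1)$ there are $w,a\in K$ such that
$$w=(1-\theta)a+\theta y,\qquad a\in\conv\{x^k:k\in I_N(w)\},\qquad\|w-z^N\|\leq\theta D.$$
In particular, $z^N\in\conv\{x^k:m_N\leq k\leq N\}$.
\end{lem}
\begin{proof}
Let $w$ minimize $(1-\theta)\Phi_N+\theta\|\cdot-y\|^2$ on $H$. The convex subdifferential of $\Phi_N$ at $w$ is $\conv\{2(w-x^k):k\in I_N(w)\}$, so the optimality condition provides $a$. It follows that $a,w\in K$.

Write $z=z^N$. By strong convexity $\Phi_N(w)\geq\Phi_N(z)+\|w-z\|^2$. For $k\in I_N(w)$ this implies $\|x^k-w\|^2\geq\|x^k-z\|^2+\|w-z\|^2$, that is, $\langle x^k-z,w-z\rangle\leq0$. Hence
$$\|w-z\|^2=(1-\theta)\langle a-z,w-z\rangle+\theta\langle y-z,w-z\rangle\leq\theta\|y-z\|\,\|w-z\|.$$
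For $\theta=0$ we obtain $z=w=a$, and Lemma \ref{active} gives the last assertion. So $z\in K$ and $\|y-z\|\leq D$, which proves the estimate.
\end{proof}

The next lemma takes the place of Jensen's inequality. It uses only signs of $f$. Its use of quasimonotonicity is related to an argument of Aussel and Hadjisavvas \cite{AH}.

\begin{lem}\label{key}
Let $f$ be quasimonotone on $U$. Let $a\in U$, $\epsilon>0$, $B(y,2\epsilon)\subset U$ and $0<t<1/2$. Given finitely many points $x_i\in U$ and $y_i\in B(y,\epsilon)$, $i\in I$, put
\begin{equation}\label{pw}
p=(1-2t)a+2ty,\qquad w_i=(1-t)p+t(1-t)x_i+t^2y_i.
\end{equation}
Suppose that $f(w_i,x_i)\leq0$ for all $i$ and that $\conv\{x_i:i\in I\}$ meets $B(a,t\epsilon)$. Then $f(u,v)\geq0$ for some $u\in\{p\}\cup\{w_i:i\in I\}$ and some $v\in B(y,2\epsilon)$.
\end{lem}
\begin{proof}
Suppose that $f(u,v)<0$ for all such $u$ and $v$. Let $q_i=(1-t)x_i+ty_i$. By Lemma \ref{basic}(a), $f(w_i,q_i)<0$. Since $w_i=(1-t)p+tq_i$ and $f(w_i,w_i)=0$, the same lemma forces $f(w_i,p)>0$. By quasimonotonicity, $f(p,w_i)\leq0$ for every $i$.

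Take a convex combination $\bar x$ of the $x_i$ with $\|\bar x-a\|\leq t\epsilon$. Let $\bar y$ and $\bar w$ be the combinations of the $y_i$ and $w_i$ with the same weights. Quasiconvexity gives $f(p,\bar w)\leq0$. The point
$$v:=y+(1-2t)\Big(y-\bar y+\frac{1-t}{t}(a-\bar x)\Big)$$
lies in $B(y,2\epsilon)$, so $f(p,v)<0$. Since $y-p=(1-2t)(y-a)$, we have
$$t^2(v-p)=(1-2t)\,t\,\big(p-(1-t)\bar x-t\bar y\big)=(1-2t)(p-\bar w).$$
Thus $p=(1-\lambda)\bar w+\lambda v$ with $\lambda=t^2/(1-t)^2\in(0,1)$. Lemma \ref{basic}(a) yields $f(p,p)<0$, which is impossible.
\end{proof}

\begin{prop}\label{est}
Let $f$ be quasimonotone on $U$. Suppose that $y\in K$, $B(y,2\epsilon)\subset U$, $0<t<1/2$ and $t^2\epsilon\geq\sigma_N$. Then there are $u,v\in U$ with
$$\|u-z^N\|\leq4tD+t^2\epsilon,\qquad\|v-y\|\leq2\epsilon,\qquad f(u,v)\geq0.$$
\end{prop}
\begin{proof}
Put $\kappa=1-t+t^2\in(3/4,1)$ and $\theta=t(2-t)/\kappa$. Then $t\leq\theta\leq3t$ and $1-\theta=(1-t)(1-2t)/\kappa>0$. Take $w$ and $a$ from Lemma \ref{tilt}. For $k\in I_N(w)$ let
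$$x_k:=x^{k-1},\qquad y_k:=y+\epsilon g^{k-1},$$
and define $p$ and $w_k$ by (\ref{pw}). The choice of $\theta$ gives $(1-t)p+t^2y=\kappa w$, so
\begin{equation}\label{wk}
w_k=\kappa w+(1-\kappa)x^{k-1}+t^2\epsilon g^{k-1}.
\end{equation}
By Lemma \ref{active},
$$\langle g^{k-1},w_k-x^{k-1}\rangle\geq-\kappa\sigma_N+t^2\epsilon>0.$$
Hence $f(x^{k-1},w_k)>0$ by Lemma \ref{basic}(b), and therefore $f(w_k,x_k)\leq0$. Moreover, $a$ is a convex combination of the points $x^k$, $k\in I_N(w)$, and $\|x^k-x^{k-1}\|\leq\sigma_N\leq t\epsilon$. So Lemma \ref{key} applies and provides $u$ and $v$. The bound on $u$ follows from
$$\|w-z^N\|\leq3tD,\qquad\|p-w\|=|2t-\theta|\,\|y-a\|\leq tD$$
and from $\|w_k-w\|\leq tD+t^2\epsilon$, which is a consequence of (\ref{wk}).
\end{proof}

We are ready for the ergodic theorem.

\begin{thm}\label{main}
Assume (A1), (A2) and
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\beta_N\to0,\qquad\beta_N\tau_N\to\infty$$
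(one may take $\beta_N=\tau_N^{-1/2}$). Let Algorithm \ref{alg} generate an infinite sequence $\{x^k\}$. This sequence is bounded if and only if $S(EP)\neq\emptyset$. In that case its asymptotic center solves (EP), and $\{z^N\}$ converges weakly to this solution.
\end{thm}
\begin{proof}
We proceed in four steps.

\textbf{Step 1:} \emph{$\{\|x^k-x^*\|\}$ converges for every $x^*\in S(EP)$.}

Pseudomonotonicity gives $f(x^k,x^*)\leq0$, so $\langle g^k,x^*-x^k\rangle\leq0$ by Lemma \ref{basic}(b). By (\ref{fejer}), $\|x^{k+1}-x^*\|^2\leq\|x^k-x^*\|^2+\alpha_k^2$, and the claim follows. In particular $\{x^k\}$ is bounded if $S(EP)\neq\emptyset$. From now on we assume only that $\{x^k\}$ is bounded.

\textbf{Step 2:} \emph{$\{z^N\}$ is bounded and its weak cluster points belong to}
$$\Omega:=\bigcap_m\overline{\conv}\{x^k:k\geq m\}.$$

Let $K\subset C$ be any bounded closed convex set containing all iterates, and let $D\geq\operatorname{diam}K$. Condition (\ref{long}) holds for large $N$. By (\ref{sigma}),
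$$\tau_{m_N}\geq\tau_N\Big(1-\frac{D^2}{\beta_N\tau_N}\Big)\to\infty.$$
Hence $m_N\to\infty$ and $\sigma_N\to0$. The claim follows from Lemma \ref{tilt}.

\textbf{Step 3:} \emph{Every weak cluster point $\bar z$ of $\{z^N\}$ solves (EP).}

Fix $y\in C$ and choose $K$ in Step 2 so that $y\in K$. Note that $\bar z\in K$. Below, $N$ runs through a subsequence along which $z^N\rightharpoonup\bar z$. We distinguish the two cases of (A2).

\emph{Case 1: $\dim H=n<\infty$ and $f$ is pseudomonotone on $C$.} Fix $\theta\in(0,1)$ and take $w^N=(1-\theta)a^N+\theta y$ from Lemma \ref{tilt}. By Carath\'eodory's theorem, $a^N$ is a convex combination of points $x^{k(i,N)}$, $0\leq i\leq n$, with $k(i,N)\in I_N(w^N)$. Along a further subsequence, $w^N\to w$, $a^N\to a$ and $x^{k(i,N)}\to x_i$. These limits lie in $K$, and
$$w=(1-\theta)a+\theta y,\qquad a\in\conv\{x_0,\dots,x_n\},\qquad\|w-\bar z\|\leq\theta D.$$
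By Lemma \ref{active} we also have $x^{k(i,N)-1}\to x_i$.

We claim that $f(x_i,w)\geq0$, and use the ball argument of \cite[Lemma 6]{Ki} and \cite{YM1}. If $f(x_i,w)<0$, then $f<0$ on $B(x_i,\rho)\times B(w,2\rho)\subset U\times U$ for some $\rho>0$. For large $N$ and $j=k(i,N)-1$ we get $w^N+\rho g^j\in L_f(x^j)$, so $\langle g^j,x^j-w^N\rangle>\rho$. This contradicts Lemma \ref{active}, since $\sigma_N\to0$.

Pseudomonotonicity now gives $f(w,x_i)\leq0$ for all $i$, whence $f(w,a)\leq0$. As $f(w,w)=0$, Lemma \ref{basic}(a) shows that $f(w,y)\geq0$. Letting $\theta\to0$ and using upper semicontinuity, we obtain $f(\bar z,y)\geq0$.

\emph{Case 2: $f$ is pseudomonotone on $U$.} Suppose that $f(\bar z,y)<0$. Then for some $\epsilon>0$,
\begin{equation}\label{neg}
f<0\quad\textnormal{on}\quad B(\bar z,2\epsilon)\times B(y,2\epsilon)\subset U\times U.
\end{equation}
Fix $t\in(0,1/2)$ with $3tD\leq\epsilon$, and put
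$$p=(1-2t)\bar z+2ty,\qquad q^N=(1-t)p+t(1-t)z^N+t^2y.$$
For large $N$ these points lie in $K$, with $\|p-\bar z\|\leq2tD$ and $\|q^N-p\|\leq tD$. So $B(q^N,\epsilon)\subset B(\bar z,2\epsilon)\subset U$. For large $N$ we may therefore apply Proposition \ref{est} to the point $q^N$, with both of its parameters equal to $\sigma_N^{1/3}$. We obtain $u^N,v^N\in U$ such that
$$\|u^N-z^N\|\to0,\qquad\|v^N-q^N\|\to0,\qquad f(u^N,v^N)\geq0.$$
Thus $u^N\rightharpoonup\bar z$, and $f(v^N,u^N)\leq0$ by pseudomonotonicity. Define $y^N$ by
$$v^N=(1-t)p+t(1-t)u^N+t^2y^N.$$
Since $t$ is fixed, $y^N\to y$. After discarding finitely many indices, $y^N\in B(y,\epsilon)$ and $v^N\in B(\bar z,2\epsilon)$. By Mazur's lemma, some finite convex combination of the remaining $u^N$ lies in $B(\bar z,t\epsilon)$. Apply Lemma \ref{key} with $a=\bar z$ and with these triples $(u^N,y^N,v^N)$ as $(x_i,y_i,w_i)$. Its conclusion contradicts (\ref{neg}).

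In both cases $\bar z\in S(EP)$. In particular, boundedness of $\{x^k\}$ implies $S(EP)\neq\emptyset$.

\textbf{Step 4:} \emph{Every $\bar z\in\Omega\cap S(EP)$ is the asymptotic center of $\{x^k\}$.}

Let $w\in H$. We have $\limsup_k\langle x^k-\bar z,\bar z-w\rangle\geq0$, since otherwise a tail of $\{x^k\}$ would lie in a closed half-space not containing $\bar z$. By Step 1 it follows that
$$\limsup_k\|x^k-w\|^2\geq\lim_k\|x^k-\bar z\|^2+\|\bar z-w\|^2.$$
This proves the claim. The bounded sequence $\{z^N\}$ thus has the asymptotic center as its only weak cluster point, which completes the proof.
\end{proof}

\begin{rem}
Suppose that $C$ is compact and that, in place of (A2), $f$ is quasimonotone on $U$. With the same parameters, every cluster point of $\{z^N\}$ is still a solution. Indeed, apply Proposition \ref{est} with $K=C$ and $t=\epsilon=\sigma_N^{1/3}$, and use upper semicontinuity.
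\end{rem}

\section{Efficiency estimates and their sharpness}
We measure the quality of a point $z\in C$ by the error used in the experiments of \cite{YM1},
$$\err(z):=-\inf_{y\in C}f(z,y)\geq0.$$
We say that $f$ is $L$-Lipschitz if $|f(x,y)-f(x',y')|\leq L(\|x-x'\|+\|y-y'\|)$ on $U\times U$.

\begin{thm}\label{upper}
Let $f$ satisfy (A1) and be $L$-Lipschitz and quasimonotone on $U$. Suppose that $C$ has diameter $D\in(0,\infty)$ and that $C+B(0,2DN^{-1/6})\subset U$. Run $N$ steps of Algorithm \ref{alg} with $\alpha_k=\beta_N=D/\sqrt N$. Then either the algorithm stops at a solution, or
$$\err(z^N)\leq7LD\,N^{-1/6}.$$
If each $f(x,\cdot)$ is convex, the bound improves to $\err(z^N)\leq4LD\,N^{-1/4}$.
\end{thm}
\begin{proof}
Take $K=C$. Condition (\ref{long}) holds and $\sigma:=\sigma_N=D/\sqrt N$. Let $y\in C$. Since $\err\leq LD$ on $C$, we may assume $N>64$ for the first bound and $N>1$ for the second.

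Put $t=N^{-1/6}$ and $\epsilon=tD$, so that $t^2\epsilon=\sigma$. Proposition \ref{est} gives
$$f(z^N,y)\geq-L(4tD+t^3D+2tD)\geq-7LDt.$$

In the convex case take $w,a$ from Lemma \ref{tilt} with $\theta=N^{-1/4}$. For $k\in I_N(w)$ the point $w_k=w+2\sigma g^{k-1}\in U$ satisfies $\langle g^{k-1},w_k-x^{k-1}\rangle>0$ by Lemma \ref{active}. Lemma \ref{basic}(b) and quasimonotonicity give $f(w_k,x^{k-1})\leq0$, so $f(w,x^k)\leq3L\sigma$. By convexity,
$$0=f(w,w)\leq(1-\theta)f(w,a)+\theta f(w,y)\leq3L\sigma+\theta f(w,y).$$
Hence $f(z^N,y)\geq-3L\sigma/\theta-L\theta D=-4LDN^{-1/4}$.
\end{proof}

By an \emph{$N$-step strategy} we mean the iteration (\ref{iter}) in which each $\alpha_k\in\R$ is an arbitrary function of $(x^j,g^j)_{j\leq k}$, followed by an output $z\in C$ that is an arbitrary function of $(x^j,g^j)_{j\leq N}$. The output need not belong to the convex hull of the iterates.

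We write points of $\R^3$ as $x=(\xi,h)\in\R^2\times\R$, and denote by $J$ the rotation of $\R^2$ through a right angle. Let
$$C=\{(\xi,h):\|\xi\|\leq1,\ |h|\leq1\},\qquad U=\{x:\|x\|<8\},\qquad x^0=(1,0,0).$$
Then $D=2\sqrt2$ and $C+B(0,2D)\subset U$.

\begin{thm}\label{lower}
For these $C,U,x^0$, for every $N\geq1$ and every $N$-step strategy, there are $42$-Lipschitz bifunctions that satisfy (A1), are pseudomonotone on $U$, and have the following properties:
\begin{itemize}
\item[(a)] the first is monotone and affine in $y$, and $\err(z)\geq N^{-1/4}/11$;
\item[(b)] for the second, $\err(z)\geq N^{-1/6}/50$.
\end{itemize}
\end{thm}
\begin{proof}
We construct two problems which the strategy cannot distinguish and which have no common approximate solution.

\textbf{Step 1:} \emph{Two monotone operators.}
For $\delta,\eta\in(0,1/4]$ put $\gamma=4\eta\delta\leq\eta$ and
$$Q=\{(\xi,b):\|\xi\|/\gamma+|b|/\eta\leq1\},\qquad x_\pm=(0,\pm\delta),$$
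$$F_\pm(x)=(J\xi,0)+P_Q(x-x_\pm),\qquad\ell_\pm(x,y)=\langle F_\pm(x),y-x\rangle.$$
The operators $F_\pm$ are monotone and $2$-Lipschitz, and $\|P_Q(\cdot)\|\leq\eta$. So $\ell_\pm$ is monotone, and $41$-Lipschitz on $U\times U$. Since $0$ is an interior point of $Q$,
\begin{equation}\label{strict}
\langle F_\pm(x),x-x_\pm\rangle\geq\|P_Q(x-x_\pm)\|^2>0\quad\forall x\neq x_\pm.
\end{equation}
Thus $x_\pm$ is the only zero of $F_\pm$. By symmetry, the $\R^2$-component of $P_Q(\xi,b)$ is a multiple of $\xi$, so $\|F_\pm(\xi,h)\|\geq\|\xi\|$.

The support function of $Q$ is $s(\xi,b)=\max\{\gamma\|\xi\|,\eta|b|\}$, and a point $q\in Q$ equals $P_Q(v)$ exactly when $\langle v-q,q\rangle=s(v-q)$. This gives
\begin{align}
P_Q(\xi,\pm\delta)&=(\gamma\xi/\|\xi\|,0)&&\textnormal{if }\|\xi\|\geq1/2,\label{rim}\\
P_Q(\xi,b)&=(0,-\eta)&&\textnormal{if }-b\geq\eta+4\delta\|\xi\|.\label{apex}
\end{align}
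For (\ref{rim}) we used $\gamma(\|\xi\|-\gamma)\geq\gamma/4=\eta\delta$.

\textbf{Step 2:} \emph{The iterates do not depend on the sign.}
Suppose that $N\gamma^2\leq3/4$ and that $f_\pm$ has everywhere the same sign as $\ell_\pm$. For $x\in C\setminus\{x_\pm\}$ the only unit vector in $\partial_2^*f_\pm(x,x)$ is $F_\pm(x)/\|F_\pm(x)\|$. If $x^k=(\xi,0)$ with $\|\xi\|\geq1/2$, then by (\ref{rim})
$$F_+(x^k)=F_-(x^k)=(J\xi+\gamma\xi/\|\xi\|,0).$$
Hence $0\leq\langle g^k,x^k\rangle\leq\gamma$, and for every real $\alpha_k$,
$$\|x^k-\alpha_kg^k\|^2\geq\|x^k\|^2-\gamma^2.$$
In the plane $h=0$ the projection $P_C$ only cuts the norm down to $1$. By induction, for $k\leq N$ the points $x^k$ lie in this plane, satisfy $\|x^k\|^2\geq1-k\gamma^2\geq1/4$, and the pairs $(x^k,g^k)$ are the same for both signs. So the output $z=(\xi,h)$ is the same as well.

The two problems used below are mirror images in the plane $h=0$. We may therefore assume that the output has $h\leq0$, and consider $F=F_+$ and $\ell=\ell_+$.

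\textbf{Step 3:} \emph{Proof of (a).}
Take $f=\ell$, $\eta=N^{-1/4}/8$ and $\delta=2\eta$. Then $N\gamma^2=1/64$. If $\|\xi\|\leq1/8$, then (\ref{apex}) applies to $z-x_+$ and gives $\|F(z)\|\geq\eta$. Otherwise $\|F(z)\|\geq\|\xi\|\geq\eta$. The point $y=x_+-\frac34F(z)/\|F(z)\|$ belongs to $C$, so by (\ref{strict})
\begin{equation}\label{errF}
\err(z)\geq\langle F(z),z-y\rangle\geq\tfrac34\|F(z)\|.
\end{equation}
Hence $\err(z)\geq3\eta/4\geq N^{-1/4}/11$.

\textbf{Step 4:} \emph{A quasiconvex bifunction with the sign of $\ell$.}
Put
$$d(x,y)=\min\big\{\max(\|x-x'\|,\|y-y'\|):\ x',y'\in\R^3,\ \ell(x',y')\geq0\big\}$$
and $f=\max\{\ell,0\}-d$. Then $f$ is $42$-Lipschitz and has the sign of $\ell$, so it is pseudomonotone. We check that $f(x,\cdot)$ is semistrictly quasiconvex on $\R^3$. Since $f(x_+,\cdot)=0$, we may assume $x\neq x_+$.

Let $M_c=\{y:f(x,y)\leq c\}$. For $c\geq0$ this is the half-space $\{\ell(x,\cdot)\leq c\}$, and $f(x,\cdot)<c$ in its interior. For $c=-r<0$ it is the convex set
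$$M_c=\{y:\ \ell(x',y+e)<0\ \textnormal{ whenever }\|x'-x\|<r,\ \|e\|<r\}.$$
Suppose that $f(x,\cdot)$ takes a value below $-r$. Since $d(x,\cdot)\leq\|x-x_+\|$, we have $r<\|x-x_+\|$, so $F$ has no zero in $B(x,r)$. If $B(y,\nu)\subset M_c$ with $\nu>0$, then by continuity $\ell\leq0$ on $B(x,r)\times B(y,r+\nu)$. Therefore $\ell(x',y')\leq-\nu\|F(x')\|<0$ on $B(x,r)\times B(y,r)$, and $d(x,y)>r$. So $f(x,\cdot)<c$ in the interior of $M_c$ in this case too.

Finally, let $f(x,b)<f(x,a)=c$. Then $b$ is an interior point of the convex set $M_c$, and so is each point of the open segment from $a$ to $b$. Hence $f(x,\cdot)<c$ on this segment.

\textbf{Step 5:} \emph{Proof of (b).}
Take $f$ from Step 4 with
$$\rho=N^{-1/6}/50,\qquad\delta=2\rho,\qquad\eta=10\rho^2.$$
Then $\gamma=80\rho^3$ and $N\gamma^2<3/4$. It suffices to find $y\in C$ such that $\ell<0$ on $B(z,\rho)\times B(y,\rho)$, for then $f(z,y)\leq-\rho$. For $x'=(\xi',h')\in B(z,\rho)$ and $y'=(\zeta',b')\in B(y,\rho)$ we have
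$$\ell(x',y')=\langle J\xi',\zeta'\rangle+\langle P_Q(x'-x_+),y'-x'\rangle.$$

If $\|\xi\|\geq4\rho$, take $y=(-J\xi/\|\xi\|,h)$. The first term is at most $-\|\xi\|+3\rho\leq-\rho$. The second is at most $\eta(\sqrt2+2\rho)\leq20\rho^2<\rho$.

If $\|\xi\|<4\rho$, take $y=(0,1)$. Then $\|\xi'\|\leq5\rho$ and
$$\delta-h'\geq\rho\geq50\rho^2\geq\eta+4\delta\|\xi'\|.$$
By (\ref{apex}), $P_Q(x'-x_+)=(0,-\eta)$. Hence $\ell(x',y')\leq5\rho^2-10\rho^2(1-2\rho)<0$.
\end{proof}

\begin{rem}
(i) By (\ref{strict}), these problems have a unique solution $x_\pm$, and $f_\pm(y,x_\pm)<0$ for $y\neq x_\pm$. They are therefore paramonotone in the sense of \cite{YM1}, so this assumption does not improve either exponent. It also gives no uniform rate for the iterates themselves: in (a), the argument for (\ref{errF}) shows that $\err(x^k)\geq3/8$ for all $k\leq N$.

(ii) Theorem \ref{lower} concerns the iteration (\ref{iter}) from a given starting point. It does not exclude faster methods that evaluate $f$, or its normals, at other points.
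\end{rem}

\section{Variational inequalities and two examples}
For $f(x,y)=\langle F(x),y-x\rangle$, Problem (EP) is the variational inequality of $F$ on $C$, and (A1) holds whenever $F:U\to H$ is continuous. We obtain a pseudomonotone version of Bruck's theorem for the ordinary projection method.

\begin{cor}
Let $F:U\to H$ be continuous, and let the associated bifunction satisfy (A2) and $S(EP)\neq\emptyset$. Let $x^0\in C$ and $x^{k+1}=P_C(x^k-\lambda_kF(x^k))$, where $\lambda_k>0$, $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2\|F(x^k)\|^2<\infty$. Then $\{x^k\}$ is bounded and its asymptotic center solves the variational inequality.
\end{cor}
\begin{proof}
If $F(x^k)=0$ for some $k$, the sequence stays at a solution. Otherwise it has the form (\ref{iter}) with $\alpha_k=\lambda_k\|F(x^k)\|$, and Theorem \ref{main} applies if $\sum_k\alpha_k=\infty$. If $\sum_k\alpha_k<\infty$, then $x^k$ converges to some $\bar x\in C$. By (\ref{fejer}), for each $y\in C$ the partial sums of $\sum_k\lambda_k\langle F(x^k),x^k-y\rangle$ are bounded above. Hence $\langle F(\bar x),\bar x-y\rangle\leq0$.
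\end{proof}

In the following examples $\{\alpha_k\}$ is any sequence allowed in Theorem \ref{main}, and $e=(1,0)\in\R^2$.

\begin{exam}[The centers cannot be replaced by the means]\label{exmean}
Let $U=\R^3$, $C=\{(\xi,h):h\geq0\}$, $c>(1+\sum_k\alpha_k^2)^{1/2}$ and
$$G(\xi,h)=(J\xi-he,\ \langle e,\xi\rangle+c).$$
This map is affine with a skew-symmetric linear part. If its first component vanishes, then $\xi\perp e$ and its last component equals $c$. So $F=G/\|G\|$ is smooth and pseudomonotone on $\R^3$, and the origin is the only solution of its variational inequality on $C$. Since $\|F\|=1$, the iteration (\ref{iter}) is the ordinary projection method, and Bruck's means are $\bar x^N=\tau_N^{-1}\sum_{k<N}\alpha_kx^k$.

Start at $x^0=(e,0)$ and put $m(\xi)=\|G(\xi,0)\|\geq\|\xi\|$. By induction $x^k=(\xi^k,0)$ with $\|\xi^k\|<c$, where
$$\xi^{k+1}=\xi^k-\frac{\alpha_k}{m(\xi^k)}J\xi^k,\qquad\|\xi^k\|^2\leq\|\xi^{k+1}\|^2\leq\|\xi^k\|^2+\alpha_k^2.$$
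Thus $\|\xi^k\|\to r\in[1,c)$, and at step $k$ the polar angle decreases by $(1+o(1))\alpha_k/m(\xi^k)$. Comparing each revolution with a Riemann sum, we see that $\bar x^N$ converges and that its first coordinate tends to
$$\frac{\int_0^{2\pi}r\cos\phi\,\sqrt{r^2+(c+r\cos\phi)^2}\,d\phi}{\int_0^{2\pi}\sqrt{r^2+(c+r\cos\phi)^2}\,d\phi}.$$
This number is positive, because the square root increases strictly with $\cos\phi$. So the limit of the means is not a solution, whereas $z^N\to0$ by Theorem \ref{main}.
\end{exam}

\begin{exam}[Semistrictness cannot be dropped]
Let $C=U=\R^2$ and
$$G(x)=J\big(x-\max\{0,1-\|x\|\}\,e\big),\qquad f(x,y)=\min\{\langle G(x),y-x\rangle,0\}.$$
This bifunction is continuous and quasiconvex in $y$, and it is monotone because $f\leq0$. The only solution is the zero $e/2$ of $G$. From $x^0=e$ the iteration is $x^{k+1}=x^k-\alpha_kJx^k/\|x^k\|$. Its cluster points fill a circle around the origin, so its asymptotic center is $0\notin S(EP)$. Semistrictness, which \cite{YM1} does not need in the presence of paramonotonicity, therefore cannot be omitted from Theorem \ref{main}.
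\end{exam}

\end{document}
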